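# Explosive Cycles of the Extended Kalman Filter as a Parameter Estimator for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convergence theorems for the extended Kalman filter as a parameter estimator rely on projecting the estimates onto a compact set of stable models. It is shown that this is not enough. For a correctly specified first-order model with Gaussian data and a unimodal criterion, there is a positive probability that the estimate cycles forever inside the set while the state estimate grows exponentially. For output error models with $\|A\|\le\alpha<1$ and $\|dA/d\theta\|\le\beta$, the critical length of a parameter step is $(1-\alpha)^2/\beta$. Under any smaller limit, the unregularized filter with known initial state has bounded state moments. Under any larger limit, it explodes for some model. Explicit examples with affine parameterization are given for the unregularized filter and for the recursive prediction error algorithm.

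## I. INTRODUCTION

An unknown parameter $\theta$ of a linear system can be estimated by appending it to the state and running the extended Kalman filter (EKF). Ljung [1] analyzed this method through an associated differential equation [2]. He traced divergence to the neglected dependence of the Kalman gain on $\theta$. For output error models the stationary gain is zero, and [1, Theorem 6.1] states that the estimate then converges with probability 1 to a stationary point of the mean square error.

The differential equation describes the algorithm only if the state estimate returns to a bounded set infinitely often. This is a hypothesis in part 1 of [1, Lemma 4.1]. In part 3 of that lemma, and in the subsequent theorems, it is replaced by a projection facility that keeps the parameter estimate in a compact set of stable models.

A product of stable matrices may be unstable unless the factors vary slowly [3], and some later analyses assume a common Lyapunov function [4]. One may still expect projection to suffice, since the gain tends to zero and this should make the variation slow. The question is whether the algorithm can keep its own steps large.

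We show that it can. The motion of the parameter estimate amplifies the state estimate, and the growth of the state estimate compensates for the decreasing gain. The results are as follows.

1. Part 3 of [1, Lemma 4.1] and [1, Theorem 6.1] fail for a smooth first-order model, with or without the regularization proposed in [1]. The estimates stay inside the projection set, so no choice of projection helps. A common Lyapunov function exists. For a suitable model and initial estimate, the probability of failure is arbitrarily close to 1.
2. For uniformly contractive output error models, a limit on the parameter steps restores boundedness of the unregularized filter with known initial state. We find the exact critical value of that limit.
3. The unregularized EKF also fails for a minimal finite impulse response model in which $\theta$ enters linearly in two entries of $A$.
4. The recursive prediction error algorithm [5] fails for a minimal affine realization of a linear regression. With forgetting, regularization and clipping, it does so with probability 1.

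Krener [6] gives an example of nonconvergence of the EKF for a nonlinear system. The closest earlier result known to us is that of Kelly, Majda and Tong [7], who construct a dissipative nonlinear map for which an ensemble Kalman filter grows exponentially. Here the system is linear and stable, the noise model is correct, and the associated differential equation leads to the true parameter from every point of the projection set.

## II. THE SYSTEM

We consider the deterministic (output error) models of [1, Section VI],

$$x(t+1)=A(\theta)x(t)+B(\theta)u(t),\qquad y(t)=C(\theta)x(t)+e(t).\tag{2.1}$$

The variables $\theta$, $u$ and $y$ are scalars. The matrices are smooth in $\theta$, and a prime denotes $d/d\theta$. The matrix $A(\theta)$ is stable for every $\theta$ in a compact interval $\mathcal D$.

The data are generated by (2.1) with $\theta=\theta^\circ\in\mathcal D$. The variables $u(t)$ and $e(t)$ are independent standard Gaussians. The initial state is independent of them and Gaussian, with mean zero and covariance $\Pi_0\ge0$.

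Let $V(\theta)$ be the stationary mean square output error. Then $V(\theta)-1$ is the squared $\ell^2$ distance between the impulse responses at $\theta$ and $\theta^\circ$. The differential equation of [1] moves $\theta$ in the direction of $-V'(\theta)$.

## III. THE ALGORITHM

### A. The Filter

Matrices without arguments are evaluated at $\hat\theta(t)$. Put $\varepsilon=y-C\hat x$ and $M=A'\hat x+B'u$, and let

$$F=\begin{pmatrix}A&M\\0&1\end{pmatrix},\qquad H=(C,\;C'\hat x),\qquad S=HPH^T+1 .$$

The EKF [1, (3.14)–(3.20)] adds $FPH^T\varepsilon/S$ to $(A\hat x+Bu,\hat\theta)$, and replaces $P$ by $F(P-PH^THP/S)F^T$. It starts from $\hat x(0)=0$ and $P(0)=\operatorname{diag}(\Pi_0,\Sigma_0)$, with $\Sigma_0>0$.

Following Friedland [8], write

$$P=\begin{pmatrix}\Pi+WW^T/R&W/R\\W^T/R&1/R\end{pmatrix},$$

and define $\psi=CW+C'\hat x$, $\sigma=1+C\Pi C^T$ and $K=A\Pi C^T/\sigma$. Then $S=\sigma+\psi^2/R$, and substitution gives

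$$\begin{aligned}
R(t+1)&=R+\psi^2/\sigma,\\
\hat\theta(t+1)&=\hat\theta+d,\qquad d=\psi\varepsilon/(\sigma R(t+1)),\\
W(t+1)&=AW+M-K\psi,\\
\hat x(t+1)&=A\hat x+Bu+K\varepsilon+W(t+1)\,d,\\
\Pi(t+1)&=A\Pi A^T-\sigma KK^T .
\end{aligned}\tag{3.1}$$

The regularization [1, (3.20′)] adds $\delta>0$ to the inverse of the last entry of $P$ and leaves the other entries unchanged. It amounts to following (3.1) by

$$(R,W,\Pi)\mapsto\big(R+\delta,\;(1+\delta/R)W,\;\Pi-\delta WW^T/R^2\big).\tag{3.2}$$

The case $\delta=0$ is the unregularized filter.

For $\Pi=0$ and $\delta=0$, there is a useful interpretation. Introduce the affine function

$$f_t(\theta)=\hat x(t)+W(t)(\theta-\hat\theta(t)).$$

Then $f_{t+1}$ is the tangent at $\hat\theta(t)$ to $A(\theta)f_t(\theta)+B(\theta)u(t)$. If $g_t$ is the tangent at the same point to $C(\theta)f_t(\theta)$, the parameter is updated by least squares:

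$$R(t+1)=R(t)+(g_t')^2,\qquad d=\frac{g_t'\,[y(t)-g_t(\hat\theta(t))]}{R(t+1)}.\tag{3.3}$$

### B. Safeguards

Fix $0<\Delta\le\infty$. A step is *admissible* if $|d|<\Delta$ and the new estimate is in the interior of $\mathcal D$. A *safeguard* is any modification that leaves the algorithm unchanged as long as all steps are admissible. After an inadmissible step it may do anything, including a complete restart.

The safeguards with $\Delta=\infty$ are called *projection facilities*. They are also safeguards for every finite $\Delta$.

## IV. THE METHOD OF ANALYSIS—AN ASSOCIATED DIFFERENCE EQUATION

When the filter states are very large, the data are negligible in comparison. To describe this regime, let

$$p=R^{-1/2},\qquad z=(\hat\theta,\,p\hat x,\,pW,\,\Pi),\qquad \nu=(pu,\,py,\,\delta p^2).$$

Equations (3.1) and (3.2) take the form

$$z(t+1)=\Phi(z(t),\nu(t)),\qquad p(t+1)=r(z(t),\nu(t))\,p(t),\tag{4.1}$$

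where $\Phi$ and $r>0$ are smooth for $\sigma>0$. We associate with the algorithm the difference equation

$$z(t+1)=\Phi(z(t),0).\tag{4.2}$$

This is the unregularized algorithm fed with zero data, taken modulo scale.

A solution $z_t^*$ of (4.2) with period $N$ is an *explosive cycle* if the following conditions hold.

- (a) Its steps are admissible, its parameter component is not constant, and its state component $p\hat x$ never vanishes.
- (b) The Jacobian of the $N$-step map has all its eigenvalues inside the unit circle.
- (c) The product of $r(z_t^*,0)$ over a period is $\lambda^{-N}$, with $\lambda>1$.

The cycle is *accessible* if, for every $\eta>0$, some finite data record gives only admissible steps, keeps $\sigma>0$, and ends with $|z-z_0^*|<\eta$ and $p<\eta$.

We say that the algorithm *explodes* if all its steps are admissible, $\hat\theta(t)$ approaches a nonconstant periodic sequence, and for some $\lambda>1$,

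$$t^{-1}\log|\hat x(t)|\to\log\lambda,\qquad t^{-1}\log R(t)\to2\log\lambda .$$

On this event no safeguard ever acts. The parameter variance $1/R$ reported by the filter tends to zero exponentially, although the estimate does not converge.

**Lemma 4.1:** Consider an algorithm of the form (4.1), with data as in Section II. If it has an accessible explosive cycle, it explodes with positive probability.

The proof is given in Appendix I.

To verify accessibility we may treat both $u$ and $y$ as controls. The choice $y=C\hat x$ holds $\hat\theta$ fixed. Whenever $\psi\ne0$, a suitable $y$ produces any desired step.

## V. CONTRACTIVE MODELS AND THE CRITICAL STEP LENGTH

Let $0<\alpha<1$ and $\beta>0$. Consider the models with

$$\|A(\theta)\|\le\alpha,\qquad\|A'(\theta)\|\le\beta\qquad(\theta\in\mathcal D).\tag{5.1}$$

Every product of such matrices decays. However, (3.1) contains another feedback loop: $\hat x$ drives $W$ through $M$, and $W$ drives $\hat x$ through the step $d$.

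**Theorem 5.1:** Let $0<\Delta<\infty$.

1. Suppose that $\beta\Delta<(1-\alpha)^2$, $\Pi_0=0$ and $\delta=0$. Replace $d$, in both the parameter and the state equation of (3.1), by any step of length at most $\Delta$ that keeps $\hat\theta$ in $\mathcal D$. Then for every model satisfying (5.1), all moments of $\hat x(t)$ and $W(t)$ are bounded in $t$.

2. Suppose that $\beta\Delta>(1-\alpha)^2$. There are an interval $\mathcal D$, a first-order model satisfying (5.1), and an interior point $\theta^\circ$ with the following properties. The derivative $V'(\theta)$ has the sign of $\theta-\theta^\circ$ on $\mathcal D$. Nevertheless, the EKF explodes with positive probability for every interior $\hat\theta(0)$, all $\Sigma_0>0$, $\Pi_0\ge0$, $\delta\ge0$, and every safeguard.

3. In case 2, fix $\Sigma_0$ and $\delta$, and let $\Pi_0=0$. The model and $\hat\theta(0)$ can be chosen so that the probability of explosion is arbitrarily close to 1.

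*Proof:* Parts 2 and 3 are proved in Appendix II. In part 1, $\Pi$ remains zero, and (3.1) gives, componentwise,

$$\begin{pmatrix}|\hat x(t+1)|\\\Delta|W(t+1)|\end{pmatrix}\le\begin{pmatrix}\alpha+\beta\Delta&\alpha\\\beta\Delta&\alpha\end{pmatrix}\begin{pmatrix}|\hat x(t)|\\\Delta|W(t)|\end{pmatrix}+\text{const}\cdot|u(t)|.\tag{5.2}$$

The matrix is positive and has determinant $\alpha^2$. Its characteristic polynomial takes the value $(1-\alpha)^2-\beta\Delta$ at 1. Its spectral radius is therefore below 1 when this number is positive, and above 1 when it is negative. Iteration of (5.2) and Minkowski's inequality prove part 1. ∎

By Fatou's lemma, part 1 gives $\liminf|\hat x(t)|<\infty$ with probability 1. This is the condition on the state in part 1 of [1, Lemma 4.1]. Part 2 shows that projection cannot replace that condition, however small $\alpha$ is. It contradicts part 3 of that lemma and [1, Theorem 6.1].

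The remedy of [1, Section VII], which adds the derivative of the stationary gain to $M$, has no effect here, since that gain is identically zero.

## VI. AN EXAMPLE WITH AFFINE PARAMETERIZATION

The models of Theorem 5.1 depend nonlinearly on $\theta$. The next one is affine, with constant $B$ and $C$:

$$\begin{aligned}
x_1(t+1)&=\gamma\,(x_2-\theta x_3),&x_4(t+1)&=x_3,\\
x_2(t+1)&=\theta x_1+5u,&x_5(t+1)&=x_4,\\
x_3(t+1)&=x_1+u,&x_6(t+1)&=x_2+4\gamma x_5,
\end{aligned}\qquad y=x_6+e.\tag{6.1}$$

The first three equations use a classical pencil of nilpotent matrices that cannot be simultaneously triangularized; see [9]. The input-output relation is

$$y(t)=5u(t-2)+\gamma(4+5\theta-\theta^2)u(t-4)+4\gamma^2(5-\theta)u(t-6)+e(t).$$

Let $\mathcal D=[-2,2]$. Throughout $\mathcal D$, the matrix $A(\theta)$ is nilpotent and the realization is minimal. Both nonconstant coefficients are strictly monotone there, so $\theta^\circ$ is the only stationary point of $V$ in $\mathcal D$.

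**Theorem 6.1:** For all sufficiently large $\gamma$, the EKF with $\delta=0$ for (6.1) explodes with positive probability. This holds for all $\theta^\circ\in\mathcal D$, $\hat\theta(0)\in(-2,2)$, $\Sigma_0>0$, $\Pi_0\ge0$, and every projection facility. The estimates approach the sequence $h,h,-h,-h,\dots$, where $h\to1$ as $\gamma\to\infty$.

*Proof:* Since $W(0)=W(1)=0$, we have $\hat\theta(0)=\hat\theta(1)=\hat\theta(2)$. The upper left $3\times3$ block of $A$ has zero cube, and the remaining states form a delay line. Hence the product of the first six matrices $A(\hat\theta(t))$ is zero. As $0\le\Pi(t+1)\le A\Pi(t)A^T$, it follows that $\Pi(t)=0$ for $t\ge6$, whatever the data. We may thus omit $\Pi$ from $z$.

*Reduction.* Let $\xi_i(t)$ be the components of the affine function $f_t$. For an affine function $\xi$ with slope $s$, let $T_v\xi$ be the tangent at $v$ to $\theta\xi(\theta)$. Then

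$$(T_v-T_w)\xi=2s(v-w)\Big(\theta-\frac{v+w}2\Big).$$

With zero data,

$$\xi_1(t+2)=\gamma\,(T_{\hat\theta(t)}-T_{\hat\theta(t+1)})\,\xi_1(t).\tag{6.2}$$

The dynamics interchange the index sets $\{1,4,6\}$ and $\{2,3,5\}$. The set $\mathcal M$ on which $\xi_2=\xi_3=\xi_5=0$ is therefore invariant under two steps. For a solution that starts in $\mathcal M$, we have $\psi=0$ at odd times, and so $\hat\theta(2k+1)=\hat\theta(2k+2)$.

Put $v_k=\hat\theta(2k)$, and let $s_k$ be the slope of $\xi_1(2k)$. For $k\ge3$,

$$\begin{aligned}
\xi_1(2k)&=s_k\big(\theta-\tfrac12(v_k+v_{k-1})\big),\qquad s_k=2\gamma(v_{k-1}-v_k)s_{k-1},\\
\xi_4(2k)&=\xi_1(2k-2),\\
\xi_6(2k)&=T_{v_{k-1}}\xi_1(2k-2)+4\gamma\,\xi_1(2k-4)=s_{k-1}(G_k\theta-J_k),
\end{aligned}\tag{6.3}$$

where

$$G_k=\frac{3v_{k-1}-v_{k-2}}2+\frac2{v_{k-2}-v_{k-1}},\qquad J_k=v_{k-1}^2+\frac{v_{k-2}+v_{k-3}}{v_{k-2}-v_{k-1}} .$$

With $\rho_k=R(2k)/s_{k-1}^2$, equation (3.3) becomes

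$$v_{k+1}=\frac{\rho_kv_k+G_kJ_k}{\rho_k+G_k^2},\qquad\rho_{k+1}=\frac{\rho_k+G_k^2}{4\gamma^2(v_k-v_{k-1})^2}.\tag{6.4}$$

*The cycle.* Regard (6.4) as a map of $(v_k,v_{k-1},v_{k-2},v_{k-3},\rho_k)$. It commutes with a change of sign of all the $v$'s. Let $\Psi$ be its composition with this change of sign.

The map $\Psi$ depends smoothly on $\gamma^{-2}$. At $\gamma^{-2}=0$ it fixes $(1,-1,1,-1,0)$, where $G=-1$ and $J=1$. The row of the Jacobian for $\rho$ is then zero, and the linearization of (6.4) in the other variables is

$$\tilde v_{k+1}=\tfrac12(\tilde v_{k-2}-\tilde v_{k-3}).$$

The characteristic equation is $w^4=(w-1)/2$. If $|w|\ge1$, then $|w|^4\ge|w-1|/2$, with equality only at $w=-1$, which is not a root. All roots are thus inside the unit circle.

By the implicit function theorem, $\Psi$ has an exponentially stable fixed point for large $\gamma$. It necessarily has the form $(h,-h,h,-h,\rho^*)$, with $h\to1$ and $\rho^*>0$. Through (6.3) it defines a solution of (4.2) of period 8, along which $R$ is multiplied by $(4\gamma h)^2$ every two steps. Here $\hat x_1\neq0$ at even times and $\hat x_3\ne0$ at odd times. This gives (a) and (c).

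To verify (b), consider first perturbations within $\mathcal M$. After six steps the normalized state is, by (6.3), a smooth function of the variables in (6.4). These perturbations therefore decay. The components transverse to $\mathcal M$ obey, to first order, the linear recursion for $f_t$ with $\hat\theta$ on the cycle. They occupy $\xi_1$ at odd times, where the right side of (6.2) is zero. They consequently vanish after finitely many steps.

*Accessibility.* Use zero data until $\Pi=0$. Apply a unit impulse while holding $\hat\theta$ fixed. Four steps later $\psi=\gamma(5-2\hat\theta)\ne0$, and we move $\hat\theta$ to $h$. Hold it there until $f_t=0$, which happens in finite time by nilpotency.

Now apply unit impulses at times relabeled $-4$ and $-2$. Then $s_0=-\gamma$, and

$$\psi(0)=\gamma(5-2h),\qquad\psi(2)=\gamma(5-2h)-4\gamma^2,\qquad\psi(2k)=s_{k-1}G_k\quad(k\ge2).$$

For large $\gamma$, these numbers are nonzero along the sequence $v_k=(-1)^kh$, so $y$ can enforce that sequence. The second equation of (6.4) then gives $\rho_k\to\rho^*$, while $p\to0$. Lemma 4.1 completes the proof. ∎

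*Remark:* This proof requires $\delta=0$, since (3.2) disturbs the identity $\Pi=0$. Part 2 of Theorem 5.1 has no such restriction.

## VII. THE RECURSIVE PREDICTION ERROR ALGORITHM

For the model (2.1), the recursive prediction error algorithm [5] with forgetting factor $0<\mu\le1$ is

$$\begin{aligned}
\hat x(t+1)&=A\hat x+Bu,&R(t+1)&=\mu R+\psi^2+\delta,\\
W(t+1)&=AW+M,&\hat\theta(t+1)&=\hat\theta+\psi\varepsilon/R(t+1),
\end{aligned}\tag{7.1}$$

with $\hat x(0)=W(0)=0$. It too has the form (4.1).

The term $Wd$ is absent from (7.1), so under (5.1) its states have bounded moments for steps of any length. Stability of the individual models is, however, still insufficient. Consider

$$\begin{aligned}
x_1(t+1)&=\gamma(x_2-\theta x_3),&x_3(t+1)&=x_1,\\
x_2(t+1)&=\theta x_1+u/\gamma,&x_4(t+1)&=x_3,
\end{aligned}\qquad y=\theta x_1-2\gamma x_4+e.\tag{7.2}$$

For every $\theta$ this is a minimal realization of the linear regression

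$$y(t)=\theta u(t-2)-2\gamma u(t-4)+e(t),$$

and $V(\theta)=1+(\theta-\theta^\circ)^2$. Again let $\mathcal D=[-2,2]$.

**Theorem 7.1:** For all sufficiently large $\gamma$, algorithm (7.1) for (7.2) explodes with positive probability. This holds for all $\theta^\circ\in\mathcal D$, $\hat\theta(0)\in(-2,2)$, $R(0)>0$, $\delta\ge0$, $0<\mu\le1$, and every projection facility.

*Proof:* By induction, $W=(0,\hat x_3,0,0)^T$. Hence $\psi=\hat x_1$, and we may take $z=(\hat\theta,p\hat x)$. Moreover,

$$\hat x_1(t+2)=\gamma\,[\hat\theta(t)-\hat\theta(t+1)]\,\hat x_1(t)+u(t).\tag{7.3}$$

For (4.2), the set $\hat x_2=\hat x_3=0$ is invariant under two steps, and the steps at odd times are zero. As in Theorem 6.1, transverse perturbations vanish in finite time in the linearization.

On this set, put $v_k=\hat\theta(2k)$ and $\rho_k=\mu R(2k)/\hat x_1(2k)^2$. At time $2k$ we have $\hat x_1/\hat x_4=\gamma(v_{k-1}-v_k)$. Thus $(v_k,v_{k-1},\rho_k)$ are local coordinates, and

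$$v_{k+1}=\frac{\rho_kv_k-2/(v_k-v_{k-1})}{\rho_k+1},\qquad\rho_{k+1}=\frac{\mu^2(\rho_k+1)}{\gamma^2(v_k-v_{k+1})^2}.$$

At $\mu/\gamma=0$ there is the solution $v_k=(-1)^k$, $\rho_k=0$. Its linearization is $\tilde v_{k+1}=\frac12(\tilde v_k-\tilde v_{k-1})$, with roots of modulus $2^{-1/2}$. As before, for large $\gamma$ it continues to an exponentially stable solution $v_k=(-1)^kh$, $\rho_k=\rho^*>0$. Along this solution $R$ is multiplied by $(2\gamma h)^2$ every two steps, so it is an explosive cycle.

An impulse makes $\psi\ne0$ two steps later. Use it to move $\hat\theta$ to $h$, and wait until $\hat x=0$. Then apply another impulse and enforce $v_k=(-1)^kh$. By (7.3), $\hat x_1(2k)$ grows geometrically in modulus, so $\rho_k\to\rho^*$ and $p\to0$. Lemma 4.1 applies. ∎

*Remark:* In [1, (8.14)], $\mu=1$ and the step is divided by $R(t)$ rather than $R(t+1)$. For that version, take $\gamma=2^{-1/2}$. In the state equations of (7.2), replace $\theta$ by a smooth function that equals $\operatorname{sign}\theta$ for $|\theta|\ge1/2$. The input-output relation is unchanged, and $W=0$ as long as $|\hat\theta|>1/2$. While the signs alternate,

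$$\rho_{k+1}=(\rho_k+1)/2,\qquad v_{k+1}=v_k-(v_k+\operatorname{sign}v_k)/\rho_k .$$

The solution $\rho_k=1$, $v_k=(-1)^k$ is exponentially stable. The same proof gives explosion with positive probability whenever $1/2<|\hat\theta(0)|<2$.

Forgetting is meant to keep the gain $1/R$ from tending to zero. In the present example it gives the algorithm repeated opportunities to reach the cycle.

**Corollary 7.1:** In Theorem 7.1, let $\mu<1$ and $\delta>0$, and let $\hat\theta$ be clipped to $\mathcal D$. Then $R(t)\to\infty$ with probability 1. Equivalently, $\sum_{j\ge0}\mu^j\hat x_1(t-j)^2\to\infty$, where the sum runs over $j\le t$.

*Proof:* Consider the Markov state $(\hat\theta,\hat x,R,x)$. From any value of this state, four steps with $u=\varepsilon=0$ give $\hat x=0$, after which the steering above applies. The clipped recursion is continuous. The argument of Appendix I therefore gives a lower bound for the probability of $R(t)\to\infty$ that is positive and locally uniform in the starting state. It is then uniform on compact sets.

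A bound on $R(t)$ bounds $\hat x_1(t-1),\dots,\hat x_1(t-6)$. By (7.3) it also bounds $u(t-3),\dots,u(t-6)$. Since $R\ge\delta$, it confines the Markov state at time $t-2$ to a compact set. Thus, on the event $\liminf R(t)<\infty$, the conditional probability of $R\to\infty$ given the past does not tend to zero. By Lévy's zero-one law, that event has probability zero. ∎

## VIII. CONCLUSIONS

The boundedness condition in the differential equation approach is an essential hypothesis. It does not follow from a correct model, a unimodal criterion, a decreasing gain and projection onto stable models. For the EKF it does not follow even when all models are contractions in the same norm.

Within that class, the critical step length is $(1-\alpha)^2/\beta$. It is quadratic in the stability margin because the feedback passes through two filters, one for the state and one for its sensitivity. The examples also show that the choice of realization matters, since (7.2) describes a problem that ordinary recursive least squares solves.

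We have not settled the case $\beta\Delta=(1-\alpha)^2$. Nor have we decided whether explosive cycles occur for canonical ARMA models with all coefficients free.

## APPENDIX I
## PROOF OF LEMMA 4.1

By (b), there are norms $|\cdot|_j$, periodic in $j$, in which each one-step Jacobian along the cycle has norm less than some $q<1$. Increase $q$ so that $q>1/\lambda$. For a starting time $T$, put $e_j=|z(T+j)-z_j^*|_j$.

By continuity there is an $\eta_0>0$ with the following property. As long as $e_j\le\eta_0$ and $|\nu(T+j)|\le\eta_0$, the steps are admissible and

$$e_{j+1}\le qe_j+c_1|\nu(T+j)|,\qquad p(T+j+1)\le c_2q^{j+1}p(T).$$

The second inequality uses (c). Define

$$Y_T=\sum_{j\ge0}q^j\big(1+|u(T+j)|+|y(T+j)|\big).$$

If $p(T)\le1$, the sum of the $|\nu(T+j)|$, up to and including the first violation of these conditions, is at most $c_3p(T)Y_T$. By induction, there is an $\eta_1>0$ such that

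$$e_0+p(T)Y_T<\eta_1\tag{A.1}$$

excludes any violation. Then $\nu\to0$ and $e_j\to0$, and by (a) and (c) the algorithm explodes.

It remains to show that (A.1), with all earlier steps admissible, has positive probability. The true system is stable. Hence the conditional mean of $Y_T$, given $x(0)$ and the data before $T$, is at most a constant $c_4$ whenever $|x(T)|\le1$.

By accessibility, there is a finite record that satisfies (A.1) when continued by zeros. Along the continuation, $z$ approaches the cycle and $p\to0$. Also $x(t)\to0$, uniformly for $|x(0)|\le1$. Advancing $T$ by a large multiple of $N$, we obtain a record with admissible steps for which

$$e_0+2c_4p(T)<\eta_1,\qquad|x(T)|<1 .$$

These properties persist on an open set of records. Given $x(0)$, the record has a strictly positive density, so that set has positive probability. On it, Markov's inequality gives $Y_T\le2c_4$ with conditional probability at least $1/2$. ∎

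## APPENDIX II
## PROOF OF THEOREM 5.1, PARTS 2 AND 3

Write $a,b,c$ for the scalars $A,B,C$. Rescale $\theta$ so that $\Delta>1$ and $\beta>(1-\alpha)^2$. Choose $0<a_*<\alpha$ and $\beta_*<\beta$ with $\beta_*>(1-a_*)^2$. We first construct a growing solution, and then a model that makes it attracting.

*Step 1: A growing solution.* Consider

$$W_{t+1}=a_*W_t+a_t'x_t,\qquad x_{t+1}=a_*x_t+d_tW_{t+1},\qquad\theta_{t+1}=\theta_t+d_t,\tag{B.1}$$

starting from $(x_0,W_0,\theta_0)=(1,0,0)$. Fix an integer $\ell>a_*/\beta_*$, and choose the numbers $d_t$ and $a_t'$ as follows.

- For $m$ steps, take $d_t=1$ and $a_t'=\beta_*$.
- For $\ell$ steps, take $d_t=1$ and $a_t'=0$. Each of these adds 1 to $x/W$, so afterwards $0<W/x<1/\ell$.
- For one step, take $d_t=1/2$ and $a_t'=-a_*W_t/x_t$. Then $|a_t'|<\beta_*$, and the new $W$ is zero.

The first $m$ steps apply the matrix in (5.2), with $a_*,\beta_*$ in place of $\alpha,\beta\Delta$. It is positive and has spectral radius greater than 1. Each of the other steps multiplies $x$ by at least $a_*$. For large $m$, the final value of $x$ therefore exceeds 1.

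Now repeat these steps with $d_t$ and $a_t'$ reversed in sign. After $N=2(m+\ell+1)$ steps we reach $(\Lambda,0,0)$, with $\Lambda>1$. The points $\theta_0,\dots,\theta_{N-1}$ are distinct, being integers on the way up and half-integers on the way down. Every $x_t$ is positive.

Continue periodically, and put $f_t^*(\theta)=x_t+W_t(\theta-\theta_t)$. Then $f_{t+N}^*=\Lambda f_t^*$.

*Step 2: The model.* Let $\lambda=\Lambda^{1/N}$ and $\kappa=1-\lambda^{-2}$, and define

$$g_t^*(\theta)=-\operatorname{sign}(d_t)\,\lambda^t\,(\theta-\theta_t-d_t/\kappa),\qquad R_t^*=\frac{\lambda^{2t}}{\lambda^2-1}.$$

In a small neighborhood of $\theta_t$, set

$$a(\theta)=f_{t+1}^*(\theta)/f_t^*(\theta),\qquad c(\theta)=g_t^*(\theta)/f_t^*(\theta).\tag{B.2}$$

These ratios depend only on $t$ modulo $N$. They satisfy $a(\theta_t)=a_*$, $a'(\theta_t)=a_t'$ and $c(\theta_t)>0$.

Extend $c$ to a smooth positive function. Extend $a$ smoothly so that it equals $a_*$ outside slightly larger neighborhoods and satisfies (5.1). This is possible because $a_*<\alpha$, $|a_t'|<\beta$, and the neighborhoods may be arbitrarily small.

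Let $\bar\theta=m+\ell+1/2$ be the highest point of the cycle. Take $\mathcal D=[-1,\bar\theta+2]$ and $\theta^\circ=-1/2$, and set

$$b=E\sqrt{1-a^2}/c,\qquad E(\theta)=e^{k(\theta-\theta^\circ)}.$$

The impulse response then has norm $E$, and

$$V=2+E^2-2E\chi,\qquad\chi=\frac{\sqrt{(1-a^2)(1-a_*^2)}}{1-aa_*}\le1 .$$

Consequently,

$$V'=2E'(E-\chi)-2E\chi'.\tag{B.3}$$

Where $a$ is locally equal to $a_*$, this is $2E'(E-1)$, which has the sign of $\theta-\theta^\circ$. The remaining points may be taken to lie to the right of $-1/4$, and there (B.3) is positive for large $k$. Fix such a $k$.

*Step 3: The cycle is explosive.* Consider (4.2) with $\Pi=0$. Suppose that $f_t=sf_t^*$ for a number $s>0$, and that $\hat\theta$ is near $\theta_t$. By (B.2), the functions $af_t$ and $cf_t$ are affine there, so they equal their own tangents. Hence

$$f_{t+1}=sf_{t+1}^*,\qquad R(t+1)=R(t)+s^2\lambda^{2t},\qquad d=\frac{s^2\lambda^{2t}}{R(t+1)}\Big(\theta_t+\frac{d_t}\kappa-\hat\theta\Big).\tag{B.4}$$

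The first two equations do not involve $\hat\theta$. With $R(t)=s^2R_t^*$ and $\hat\theta=\theta_t$, the third gives $d=d_t$. We have obtained a periodic solution of (4.2) that satisfies (a) and (c).

Near this solution, use the coordinates

$$\Pi,\qquad f_t'/f_t(\theta_t),\qquad R/f_t(\theta_t)^2,\qquad\hat\theta .$$

The invariance of $\Pi=0$, together with (B.4), shows that the Jacobian is triangular in these coordinates. Its diagonal entries over one period are

$$a_*^{2N},\qquad a_*^{2N}/\Lambda^2,\qquad\Lambda^{-2},\qquad(1-\kappa)^N=\Lambda^{-2}.$$

The first entry follows from the last equation of (3.1), and the last two from (B.4). For the second, each step of (B.1) is a linear map of $(x,W)$ with determinant $a_*^2$. The period map thus has eigenvalues $\Lambda$ and $a_*^{2N}/\Lambda$, and the entry is their ratio. This proves (b).

*Step 4: Accessibility.* Suppose first that $\Pi=0$ and $\delta=0$. With $\hat\theta$ held fixed, the impulse response from $u$ to $\psi$ is the derivative of the model's impulse response. It is nonzero at every $\theta$, since $E'>0$. We can therefore make $\psi\ne0$ wherever $\hat\theta$ is, and move $\hat\theta$ to 0 in finitely many admissible steps.

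At $\hat\theta=0$, the pair $(\hat x,W)$ is controllable from $u$, since its controllability determinant is $\beta_*b(0)^2$. Steer it to $(1,0)$. Then put $u=0$ and use $y$ to enforce the steps $d_t$. This is possible because $|\psi|=\lambda^t\ne0$. By the first two equations of (B.4), $R(t)/R_t^*\to1$. Thus $z$ approaches the cycle, and $p$ is reduced by an arbitrarily large factor.

In the general case, begin with a long stretch of zero data. Then $\hat x$ and $W$ remain zero, $\hat\theta$ is unchanged, $\Pi\to0$, and $\delta p^2\to0$. Next apply the same normalized controls $(pu,py)$ as above, for a fixed finite time. Since $p$ does not increase while $\sigma>0$, continuity of (4.1) shows that the trajectory is arbitrarily close to the previous one. The cycle is accessible, and Lemma 4.1 proves part 2.

*Step 5: Probability close to one.* Put $\theta_b=\bar\theta+1/2$ and $\hat\theta(0)=\theta_a=\bar\theta+1$. Near both points $a=a_*$. We modify the model to the right of the cycle, using a large number $L$:

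- Near $\theta_b$, let $c=c_b(\theta-\bar\theta)$, with a constant $c_b>0$, and leave $E$ unchanged.
- Near $\theta_a$, let $c=(\theta-\theta_b)/L$ and $b=L^2$.

Near $\theta_a$ this means that $E=L(\theta-\theta_b)/\sqrt{1-a_*^2}$. For large $L$ we can interpolate smoothly with $c>0$ and $E'>0$. By (B.3) and Step 4, the properties in part 2 are preserved. The true system, and the model near the cycle and near $\theta_b$, do not depend on $L$.

Let $L\to\infty$ with the data fixed. Almost surely $u(0)\ne0$ and $a_*u(0)+u(1)\ne0$. The first three steps are as follows.

- At time 0, $\psi=0$. Hence $\hat\theta(1)=\theta_a$ and $f_1=L^2u(0)$.
- At time 1, $\psi=Lu(0)$. Hence $\hat\theta(2)\to\theta_b$, $R(2)=O(L^2)$, and $f_2$ is the constant $L^2(a_*u(0)+u(1))$.
- At time 2, $\psi=c_bf_2$. Hence $\hat\theta(3)\to\bar\theta$, $R(3)/(c_bf_2)^2\to1$, $f_3=a_*f_2+O(1)$, and $\Pi(3)\to0$.

These steps are admissible for large $L$. The cycle has $W=0$ at $\bar\theta$. Choose $c_b$ so that $a_*/c_b$ is its value of $p\hat x$ there. Then $p(3)\to0$, and $z(3)$ tends to a point of the cycle or of its image under $(\hat x,W)\mapsto(-\hat x,-W)$, which is also an explosive cycle.

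The constants of Appendix I and the variable $Y_3$ do not depend on $L$. Therefore (A.1) holds at $T=3$, for the appropriate cycle and phase, with probability tending to 1. ∎
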